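# The exact rate of iterative ψ-learning from positive and unlabeled examples in a one-dimensional density valley

Claude

*Autonomous unpublished manuscript*

**Abstract:** In learning from positive and unlabeled examples, a classifier is often refined by refitting it to its own predicted labels. We determine how much the iterative ψ-learning algorithm of Liu, Zheng, Shen and Wang (2022) can gain in this way. We consider linear classifiers of one covariate, with at most $n^{3/4}$ of the $n$ instances labeled. The Bayes boundary lies at the median, where the density has an asymmetric zero of order $\theta$. Suppose the initial boundary is within a small distance $\tau$ of it, with $n\tau^{1+\theta}$ polynomially large. With a fine stopping precision and the best tuning parameter above a fixed constant, the worst-case distance after at most $K$ iterations has exact order

$$\max\Big\{\tau K^{-3/(6+2\theta)},\ \ \tau^{(6+4\theta)/(3+\theta)},\ \ (\tau^2\log n/n)^{1/(3+\theta)}\Big\}.$$

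Thus, the initial error is never forgotten. We also find the exact rate when the termination rules are removed. The lower bounds allow data-dependent tuning and early stopping. One of them needs no asymmetry, and shows that the doubly exponential bound stated by Liu et al. fails in their own example for some initial classifiers.

*Key words and phrases:* Large margins, low-density separation, lower bound, PU learning, self-training.

## 1 Introduction

In positive and unlabeled (PU) learning, only some positive instances carry labels, and the rest of the sample mixes the two classes. A common strategy is to train a first classifier, let it assign pseudo-labels, refit, and repeat. Liu, Zheng, Shen and Wang (2022), henceforth LZSW, do this with a class-weighted criterion and the ψ-loss of Shen et al. (2003). Their Theorem 3 and Corollary 1 state that $K$ iterations essentially raise the initial error to the power $B^K$, until the supervised rate is reached. Here, $B>1$ when the density is low enough near the Bayes boundary. In this study, we ask what the true gain is. We answer this up to constant factors for a family of one-dimensional problems built around their theoretical example.

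Several lines of work bear on the question. The first classifier is typically a biased support vector machine (Liu et al., 2003), and an earlier iterative analysis of semi-supervised large-margin learning is due to Wang, Shen, and Pan (2009). For self-training in mixture models, Frei et al. (2022) give upper bounds. Oymak and Gulcu (2020) and Takahashi (2022) characterize Gaussian mixtures when each round uses fresh data, the latter by the replica method. Oymak and Gulcu also observe numerically that reusing one sample is worse, and attribute this to suboptimal fixed points. Kumar, Ma, and Liang (2020) analyze self-training with the same loss as ours, and show that an unregularized refit may leave the classifier unchanged. We know of no earlier matching upper and lower bounds, in terms of the initial error, sample size, and number of iterations, for an optimally regularized large-margin iteration on a reused sample.

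We obtain such bounds under the conditions in the abstract, stated precisely in Section 3. The three terms of the rate come from three obstacles. First, each refit moves the boundary only slightly, so the error falls polynomially in $K$. Second, the rule that guarantees a monotone objective halts the algorithm when the class weights dominate the update. Third, random fluctuations of the sample create points that the pseudo-labels cannot cross. A wider margin overcomes all three, but biases the final boundary.

The third obstacle yields a simple law. If $N$ pseudo-labels initially disagree with the Bayes rule, where $n^{\alpha}\le N\le n^{3/4}$ for a fixed $\alpha>0$, then the best tuning leaves of order

$$(N/\log n)^{2/(3+\theta)}\log n$$

disagreements in the worst case. The exponent is compounded once per change of the tuning parameter, rather than once per iteration.

Two classical ideas guide the proofs. A refit resembles a mean-shift step (Fukunaga and Hostetler, 1975) taken downhill. The points that block it resemble the spurious modes of an undersmoothed density estimate (Mammen, 1995; Geshkovski, Rigollet, and Sun, 2024). Here, however, the bandwidth is chosen by the criterion, and it changes along the path together with the class weights.

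Section 2 describes the algorithm. Section 3 states the results and applies them to the example of LZSW, and Section 4 discusses their scope. The proofs are in the appendix.

## 2 Methodology

### 2.1 Weighted Large-Margin Classification

Let $(X,Y)\in\mathbb R\times\{-1,1\}$. Denote the law, density, and distribution function of $X$ by $P$, $q$, and $F$. Put $\eta(x)=\Pr(Y=1\mid X=x)$ and $\pi=\Pr(Y=1)$. We observe $n_l$ labeled positive instances and $n_u=n-n_l$ unlabeled instances.

For $f(x)=b_0+bx$ and a label vector $\mathbf y$ with $n_+$ positive and $n_-$ negative entries, the criterion of LZSW is

$$S(f,\mathbf y)=C\Big(\frac1{n_+}\sum_{y_i=1}\psi(f(x_i))+\frac1{n_-}\sum_{y_i=-1}\psi(-f(x_i))\Big)+\frac{b^2}{2},$$

where $\psi(z)=\min\{1,(1-z)_+\}$. If $b>0$, we write $f(x)=(x-t)/h$, and call $t$ the *boundary* and $h$ the *margin*.

### 2.2 The Iteration

The bound of LZSW involves the initial classifier only through its error. We therefore treat it as an input, and return to its training in Section 3.2.

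**Algorithm 1**

*Step 1 (Initialization):* Take an increasing linear $f^{(0)}$ with boundary $t_0$, a precision $\varepsilon\ge0$, and a cap $K\in\{1,2,\dots,\infty\}$.

*Step 2 (Iteration):* Let $\mathbf y^k$ equal $1$ at the labeled instances and at the unlabeled instances with $f^{(k)}(x)>0$, and $-1$ elsewhere. Let $f^{(k+1)}$ be any global minimizer of $S(\cdot,\mathbf y^k)$.

*Step 3 (Termination):* Stop and return $f^{(k+1)}$ if $k+1=K$ or if either of the following holds:

- (T1) $S(f^{(k+1)},\mathbf y^{k+1})>S(f^{(k+1)},\mathbf y^{k})$;
- (T2) $|S(f^{(k+1)},\mathbf y^{k+1})-S(f^{(k)},\mathbf y^{k})|\le\varepsilon S(f^{(k)},\mathbf y^{k})$.

**Algorithm 1′** is the same iteration without Step 3. Either run also ends if no instance is labeled $-1$, because $S$ is then undefined. In the settings below, all iterates are increasing, and $t_k$ denotes the boundary of $f^{(k)}$.

## 3 Statistical Learning Theory

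### 3.1 Theory

We use the following conditions.

**Assumption A1:** (Sampling) The instances are independent. The labeled ones follow the law of $X$ given $Y=1$, the unlabeled ones follow $P$, and $1\le n_l\le n^{3/4}$.

**Assumption A2:** (Valley) $F(0)=1/2$, and $2\eta(x)-1$ has the sign of $x$. On $[-1,1]$, $q$ is continuous, vanishes at $0$, and is differentiable elsewhere. For some positive $\theta,\theta_2,a_0$, both

$$xq'(x)/|x|^{\theta}\qquad\text{and}\qquad|2\eta(x)-1|/|x|^{\theta_2}$$

lie in $[1/a_0,a_0]$ for $0<|x|\le1$.

**Assumption A3:** (Asymmetry) For some $\gamma>0$, $q(x)\ge(1+\gamma)q(-x)$ for $0<x\le1$.

*Remark.* Under A2, the Bayes boundary is $0$. The Bayesian regret $e(t)$ of a boundary $t$ increases with $|t|$ on each side, and $e(t)\asymp|t|^{\kappa}$ for $|t|\le1$, where $\kappa=1+\theta+\theta_2$. Our $\theta$ is the $\theta_1$ of LZSW.

Fix $\alpha\in(0,3/4]$. Put

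$$L=\frac{\log n}{n},\qquad \omega=C^{-1/(3+\theta)},\qquad \tau_n=L^{1/(4+4\theta)},\qquad \mathcal T_n=\{\tau\in(0,\tau_0]:n\tau^{1+\theta}\ge n^\alpha\},$$

where $\tau_0$ is a small constant. For Algorithm 1, define

$$\bar\tau=\tau,\qquad R=\max\Big\{\tau K^{-3/(6+2\theta)},\ \tau^{(6+4\theta)/(3+\theta)},\ (\tau^2L)^{1/(3+\theta)}\Big\}.\tag{3.1}$$

For Algorithm 1′, define

$$\bar\tau=\min(\tau,\tau_n),\qquad R=(\bar\tau^2L)^{1/(3+\theta)}.\tag{3.2}$$

In both cases, $R\le\bar\tau$. An *output* means the returned classifier of Algorithm 1 with $\varepsilon\le n^{-2}$, or any iterate of Algorithm 1′ with $k\ge n$.

The first theorem locates the critical value of the tuning parameter.

**Theorem 1.** *Under Assumptions A1 and A2, there are constants $\tau_0,C_0>0$ and $a>1$, depending only on $\theta,a_0,\alpha$, with the following property. With probability tending to one, for both algorithms and simultaneously for all $\tau\in\mathcal T_n$, $C\ge C_0$, $K$, $\varepsilon$, and $t_0$:*

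*(i) if $\omega\le R/a$ and $t_0\le-\tau$, then every iterate satisfies $t_k\le-\bar\tau/4$;*

*(ii) if $\omega\ge aR$ and $|t_0|\le\tau$, then the boundary $t$ of every output satisfies $|t|\le a\omega$.*

In an asymmetric valley, no choice of $C$ improves on the critical order.

**Theorem 2.** *Under Assumptions A1–A3, the following hold with probability tending to one, with the same uniformity as in Theorem 1. The constants $c>0$, $\tau_0$, and $C_0$ may now also depend on $\gamma$.*

*(i) If $t_0\le-\tau$, then $t_k\le-cR$ for every $C\ge C_0$ and every iterate.*

*(ii) If $|t_0|\le\tau$ and $C=(aR)^{-(3+\theta)}$, then the boundary $t$ of every output satisfies $|t|\le a^2R$.*

Because the statements are simultaneous, the initial classifier, tuning parameter, and stopping time in (i) may depend on the data, and even on the true distribution.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\tau\in\mathcal T_n$ and $e_0=\tau^\kappa$. With probability tending to one, the output $t$ of Algorithm 1 satisfies*

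$$\inf_{C\ge C_0}\ \sup_{|t_0|\le\tau}e(t)\ \asymp\ e_0K^{-3\kappa/(6+2\theta)}+e_0^{(6+4\theta)/(3+\theta)}+e_0^{2/(3+\theta)}L^{\kappa/(3+\theta)}.$$

*The same holds with the infimum and supremum exchanged.*

The middle exponent lies between $2$ and $4$. Thus, even with unlimited unlabeled data and iterations, Algorithm 1 does not reach the fourth power of its initial regret.

A boundary $t$ disagrees with the Bayes rule on a set of probability $\asymp|t|^{1+\theta}$. The next result is stated on this scale.

**Corollary 2.** *Under the assumptions of Theorem 2, let $N=n\tau^{1+\theta}\in[n^\alpha,n^{3/4}]$, and fix $j\ge1$. Run either algorithm $j$ times with $K=\infty$, starting each run from the previous output and choosing a new $C\ge C_0$ each time. With probability tending to one, the best attainable value of $n|t|^{1+\theta}$, in the worst case over $|t_0|\le\tau$, has exact order*

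$$(N/\log n)^{(2/(3+\theta))^{j}}\log n .$$

*The constants may depend on $j$.*

These limits come from the algorithm, not from the data. Among the subintervals of $[-1,1]$ of length $L^{1/(1+\theta)}$, take one containing the fewest unlabeled instances. This is a low-density separator in the spirit of Ben-David et al. (2009). By (A.1) and (A.2) below, its center satisfies $n|t|^{1+\theta}\lesssim\log n$ with probability tending to one.

### 3.2 A Theoretical Example

Let $U$ have density $\frac12(1+\theta)|u|^\theta$ on $[-1,1]$, and fix $\varsigma\in[1,2]$. Put $X=U$ if $U>0$ and $X=\varsigma U$ otherwise, and let

$$\eta(x)=\tfrac12+\tfrac12\operatorname{sign}(x)\min(|x|,1)^{\theta_2}.$$

Assumption A2 holds with constants uniform in $\varsigma$, and A3 holds when $\varsigma>1$.

The case $\varsigma=1$ is the example in Section 6.2 of LZSW, who also restrict attention to linear functions of this covariate. With $C\asymp n^2/\log n$, they state the regret bound

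$$O\big(\max\{L,(\rho_ne_\psi)^{\max(1,B^K)}\}\big).$$

Here, $e_\psi$ is the order of the initial excess ψ-risk, $\rho_n\to\infty$ may grow slowly, and $B>1$ if $1+\theta>(3+\sqrt{17})\theta_2/2$.

Take $\tau=1/\log n$ and $f^{(0)}(x)=n(x+\tau)$, so that $e_\psi\asymp\tau^\kappa$. For $B>1$ and $K\ge1$, the stated bound is $o(\tau^\kappa)$. However, Theorem 1(i) applies whenever $C\ge a^{3+\theta}(\log n)^{6+4\theta}$, and then every iterate has regret at least a constant times $\tau^\kappa$. Hence, the stated bound cannot hold for all initial classifiers of a given accuracy.

For $\varsigma>1$, we can also include the training of the initial classifier.

**Corollary 3.** *In this example, assume A1, $n_l\to\infty$, and $\varsigma>1$. Let $f^{(0)}$ minimize $S$ with all unlabeled instances labeled $-1$. There are constants $C_1,c>0$ such that, with probability tending to one:*

*(i) for all $C\ge C_1$, every iterate of Algorithm 1 has regret at least $c$;*

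*(ii) if $\varsigma$ is close enough to $1$, the smallest regret attained by Algorithm 1′ over $C\ge C_1$ and $k\ge0$ has exact order $L^{\kappa(3+2\theta)/\{(2+2\theta)(3+\theta)\}}$.*

The initial classifier is inconsistent here, and the termination rule decides whether the iteration repairs it. The rate in (ii) is $O(\log n/n)$ if and only if $\theta_2\ge3(1+\theta)/(3+2\theta)$. This requires a large $\theta_2$, whereas the condition $B>1$ requires a small one.

## 4 Discussion

The rates reflect a conflict between two roles of the margin. Far from the valley, it must be wide enough to sense the slope of the density. At the bottom of the valley, it must be narrow enough to locate the minimum. One tuning parameter controls both widths, which is why the initial error persists.

Our results concern one covariate, the ψ-loss, and global minimizers, as in the theoretical example of LZSW. They require $n_l\le n^{3/4}$ and $C\ge C_0$. The lower bounds are proved for an initial boundary to the left of the origin, which suffices for the worst-case rates. We do not treat the hinge loss or the exact rate in higher dimensions.

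## Appendix

### A. Proofs

Write $\lambda=1/C=\omega^{3+\theta}$. Throughout, $n$ and $C_0$ are large and $\tau_0$ is small. They are chosen last, and the other constants do not depend on them. All $o(\cdot)$ terms are uniform.

By A2, $q(x)\asymp|x|^\theta$ on $[-1,1]$. Hence, for an interval $I\subset[-1,1]$ of length $\ell$ whose closure contains $s$,

$$P(I)\asymp\ell(|s|+\ell)^\theta.\tag{A.1}$$

Let $\mu$ and $\nu$ be the counting measures of the unlabeled and labeled samples, both divided by $n_u$. Because $\pi\ge1/4$, the labeled law is at most $4P$. Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $i/n$-quantiles of $P$, and bracket other intervals by these. With probability tending to one, every interval $I$ satisfies

$$|\mu(I)-P(I)|\lesssim\sqrt{P(I)L}+L,\qquad \nu(I)\lesssim n^{-1/4}P(I)+L.\tag{A.2}$$

We work on this event. In particular, $P(I)\lesssim\mu(I)+L$ and $(\mu+\nu)(I)\lesssim P(I)+L$.

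If the current boundary is $s$, then $S(f,\mathbf y^k)/C$ equals

$$Q_s(f)=w_+\int_{(s,\infty)}\psi(f)\,d\mu+w_+\int\psi(f)\,d\nu+w_-\int_{(-\infty,s]}\psi(-f)\,d\mu+\frac{\lambda b^2}2,$$

where $w_\pm=n_u/n_\pm\ge1/2$. For $|s|\le1/2$, we have $w_\pm\asymp1$ and

$$w_-/w_+=(1-F(s))/F(s)+O(n^{-1/4}).\tag{A.3}$$

For fixed $h>0$, the map $u\mapsto Q_s((x-u)/h)$ is continuous and piecewise linear. Outside a finite set, its slope is $D(u)/h$, where

$$D(u)=w_+\mu(s\vee u,u+h)+w_+\nu(u,u+h)-w_-\mu(u-h,s\wedge u].\tag{A.4}$$

Intervals with reversed endpoints are empty.

At distance $r$ from the origin, define

$$H=\min\{\omega,(\lambda/r^\theta)^{1/3}\},\qquad m=\lambda/H^2,\qquad v=(\omega/r)^{1+\theta/3},\qquad p=r^{1+\theta}.$$

We will see that $H$ and $m$ are the width and probability of the margin. The quantities $v$ and $p$ measure the pull of the density slope and of the class weights. The function $m(r)$ is nondecreasing, and $m\asymp H(r+H)^\theta$. For $r\ge\omega$, we have $H=rv$ and $m=vp\le(v+p)^2$. Thus, for $r\ge\omega$ and fixed $c>0$,

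$$m(v+p)^2\ge cL\quad\Longrightarrow\quad\sqrt{L/m}\le(v+p)/\sqrt c\ \ \text{and}\ \ n^{-1/4}=o(v+p).\tag{A.5}$$

Call $G>0$ *admissible at* $z$ if $G\le G_0$ and $G(|z|+G)^\theta\ge\max(L,\lambda/G^2)$. Here, $G_0$ is a small constant fixed below. If $m(|z|)\ge L$, then $H(|z|)$ is admissible at $z$.

**Lemma 1.** *Let $s\le1/4$ and $\mu(-\infty,s]>0$. Every minimizer of $Q_s$ has the form $f=(x-t)/h$ with $h>0$. There is a constant $a_1\ge1$ such that:*

*(a) $|t-s|+h\le a_1G$, provided that $|s|\le1/4$ and $G$ is admissible at $s$, or that $G$ is admissible at some $z\in[-1/8,0]$ with $s\le z\le t$;*

*(b) $h\gtrsim H(|s|)$, provided that $|s|\le1/4$ and $m(|s|)\ge L$.*

**Proof:** A nonincreasing $f$ is either nonnegative on $(-\infty,s]$ or negative on $(s,\infty)$. Hence, $Q_s(f)\ge\min\{1,w_+\mu(s,\infty)\}=1-o(1)$. On the other hand,

$$Q_s(8x-3)\le1-w_+\mu(1/2,\infty)+32\lambda\le1-c.$$

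So every minimizer is increasing.

Suppose $s\le z\le t$, $|z|\le1/4$, and $G$ is admissible at $z$. Put $M=G(|z|+G)^\theta$ and compare $f$ with $f_0=(x-z-G)/G$. Under $f_0$, the negatives and the positives beyond $z+2G$ have zero loss. Under $f$, the positives in $(-\infty,z]$ have loss one, and the unlabeled points of $J=(z,t+h/2]$ have loss at least $1/2$. Therefore,

$$\tfrac12w_+\mu(J)\le w_+(\mu+\nu)(z,z+2G]+\lambda/(2G^2).$$

By (A.2), $P(J)\lesssim M$. Apply (A.1) to the initial part of $J$ of length $\min(|J|,1/2)$. For small $G_0$, this gives $|J|\lesssim G$, and so $t-z+h\le a_1G$. Taking $z=s$ proves the first case of (a) when $t\ge s$.

If $t<s$ and $|s|\le1/4$, use $f_0=(x-s+G)/G$ and $J=[t-h/2,s]$ instead. The same comparison gives

$$\tfrac12w_-\mu(J)\le w_+\nu(J)+w_-\mu(s-2G,s]+\lambda/(2G^2).$$

The term $\nu(J)$ is absorbed using (A.2), and again $|J|\lesssim G$. We require $G_0<1/(16a_1)$.

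In the second case of (a), $G$ is also admissible at $z'=\max(s,-1/4)$. Hence, $t-z'+h\le a_1G<1/8$. Because $t\ge-1/8$, this forces $z'=s$.

For (b), compare $f$ with $f/2$. Only points within $2h$ of $t$ change their loss. By (a) with $G=H$,

$$3\lambda/(8h^2)\lesssim(\mu+\nu)[t-2h,t+2h]\lesssim m=\lambda/H^2.\qquad\square$$

Call $\sigma\ge n^{-1/4}$ a *noise level at* $s$ if

$$|\mu(I)-P(I)|+\nu(I)\le\sigma m\quad\text{for all intervals }I\subset[s-a_1H,s+a_1H],$$

with $H$ and $m$ evaluated at $|s|$. If $|s|\le1/4$ and $m\ge L$, then (A.2) provides a noise level

$$\sigma\asymp\sqrt{L/m}+n^{-1/4}.\tag{A.6}$$

**Lemma 2.** *There is $c_1\in(0,1)$ with the following property. Let $|s|\le1/4$, evaluate $H,m,v,p$ at $|s|$, and let $\sigma$ be a noise level at $s$. Suppose $m\ge L$ and $v+p+\sigma\le c_1$. Let $f=(x-t)/h$ minimize $Q_s$, and put $\Delta=Q_t(f)-Q_s(f)$.*

*(a) $|t-s|\lesssim H(v+p+\sigma)$.*

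*(b) If $\sigma\le c_1(v+p)$, then $t$ lies between $s$ and $0$, and $|t-s|\gtrsim|s|v^2$.*

*(c) Under the hypothesis of (b), $\Delta>0$ if $v\le c_1p$, and $\Delta\le-n^{-3/2}$ if $p\le c_1v$.*

**Proof:** The labeled points enter only through error terms, so the case $s>0$ follows by reflection. Let $s<0$. By Lemma 1, $h\asymp H$ and $|t-s|+h\le a_1H$. Within $a_1H$ of $s$, we have $q(x)=q(s)(1+O(v))$ and $-q'(x)\asymp|s|^{\theta-1}$.

Put $m_0=P(t-h,t)\asymp m$, and define $\chi$ and $\rho$ by

$$P(t,t+h)=(1-\chi)m_0,\qquad(1-F(s))/F(s)=1+\rho.$$

Then $\chi\asymp v$ and $\rho\asymp p$. At the minimizer, $D(t-)\le0\le D(t+)$. These limits are given by (A.4) with suitable endpoints included. Hence, by (A.3),

$$P(s\vee t,t+h)-(1+\rho)P(t-h,s\wedge t)=O(\sigma m).\tag{A.7}$$

Let $d=(t-s)/h$, and let $J$ consist of the points between $s$ and $t$ that are within $h$ of $t$. Then $P(J)/m_0=\min(|d|,1)(1+O(v))$. The left side of (A.7) equals

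$$(1+\rho)P(J)-(\rho+\chi)m_0\quad\text{if }t\ge s,\qquad -P(J)-(\rho+\chi)m_0\quad\text{if }t<s.$$

For small $c_1$, it follows that $|d|<1$ and

$$d=\rho+\chi+O\big((v+p)^2+\sigma\big).\tag{A.8}$$

This proves (a). Under the hypothesis of (b), it gives $d\asymp v+p$, which proves (b).

For (c), the relabeled points have mass

$$\mu_0=\mu(s,t]=q(s)hd\,(1+O(v+\sigma/d)).$$

This is positive, and hence at least $1/n$. Moreover,

$$\int_{(s,t]}(t-x)\,d\mu(x)=\int_s^t\mu(s,y]\,dy=\tfrac12q(s)h^2d^2\,(1+O(v+\sigma/d)).$$

Thus, the mean of $(t-x)/h$ over the relabeled points is $d/2+O(dv+\sigma)$.

A relabeled point had loss one, and now has loss $1-(t-x)/h$. Relabeling also changes each weight by $O(\mu_0)$. The total unweighted loss after relabeling is at most $\mu[t-h,t+h]+n_l/n_u=O(m+\sigma)$. Consequently,

$$\Delta=\int_{(s,t]}\Big\{w_-\Big(1-\frac{t-x}h\Big)-w_+\Big\}d\mu(x)+O(\mu_0(m+\sigma)).$$

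Using (A.3), (A.8), and $m\le(v+p)^2$, we obtain

$$\frac{\Delta}{w_+\mu_0}=\frac{\rho-\chi}2+O\big((v+p)^2+\sigma\big).$$

The error is $O(c_1(v+p))$. For small $c_1$, this gives $\Delta>0$ when $v\le c_1p$. When $p\le c_1v$, it gives $-\Delta\gtrsim v/n\gtrsim n^{-5/4}$. $\square$

The next lemma supplies the points that cannot be crossed. Let $r\in[1/n,1/16]$ be a power of two. For an integer $i\ge0$, put

$$M=2^iL,\qquad G=M/r^\theta,\qquad g=\sqrt{ML},\qquad W(z)=[z-2a_1G,z+2a_1G].$$

Call a set *quiet* if $|\mu(I)-P(I)|\le g(\log n)^{-1/4}$ for every interval $I$ contained in it.

**Lemma 3.** *Fix a sufficiently small $\beta\in(0,\alpha/40]$. With probability tending to one, the following hold for all such $r$ and $i$.*

*(a) If $G\le r/(8a_1)$, then $W(-3r/2)$ is quiet.*

*(b) If $G\le rn^{-\alpha/4}$, then there are a point $z$ with $W(z)\subset(-2r,-r)$ and an interval $I_0=(z-\ell,z]\subset W(z)$ such that*

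$$P(I_0)=\beta M,\qquad\mu(I_0)\le\beta(M-g),\qquad W(z)\setminus I_0\text{ is quiet}.$$

**Proof:** There are $O(\log^2n)$ relevant pairs $(r,i)$, and every window considered has probability $\asymp M$. Put $y=n_ug(\log n)^{-1/4}$. Then $y\le n_uM$ and $y^2/(n_uM)\asymp\sqrt{\log n}$.

(a) By Bernstein's inequality, the number $Z$ of unlabeled points in the window is within $y/2$ of its mean, except with probability $2e^{-c\sqrt{\log n}}$. Given $Z$, their empirical distribution function deviates from the conditional one by more than $x$ with probability at most $2e^{-2Zx^2}$ (Massart, 1990). Take $x=y/(4Z)$, and sum over the pairs.

(b) Place $\gtrsim n^{\alpha/4}$ disjoint windows in $(-2r,-r)$, and choose $I_0$ in each so that $P(I_0)=\beta M$. First, replace the unlabeled sample with a Poisson process of intensity $n_uq$, so that the windows are independent.

The count $Z$ in $I_0$ is Poisson with mean $\Lambda=\beta n_uM$. Put $x=\beta n_ug\le\Lambda$, so that $4\le x^2/\Lambda\le\beta\log n$. By Chebyshev's inequality, a Poisson variable with mean $\Lambda'=(\Lambda-2x)_+$ is at most $\Lambda-x$ with probability at least $3/4$. The likelihood ratio of its law to that of $Z$ has second moment $\exp\{(\Lambda-\Lambda')^2/\Lambda\}\le n^{4\beta}$. The Cauchy–Schwarz inequality therefore gives

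$$\Pr(Z\le\Lambda-x)\ge n^{-4\beta}/2.$$

Independently, the two remaining pieces of the window are quiet with probability $1-O(n_uM/y^2)=1-o(1)$, by Kolmogorov's maximal inequality. Thus, each window succeeds with probability at least $n^{-\alpha/10}/4$, and all fail with probability at most $\exp(-n^{\alpha/8})$.

Conditioning the process to have exactly $n_u$ points restores the original sample. It multiplies this bound by $O(\sqrt n)$. A union bound completes the proof. $\square$

From now on, we also work on the event of Lemma 3.

**Lemma 4.** *There are $c_2,c_3\in(0,1)$ with the following property. Let $\tau\in\mathcal T_n$ and $t_0\le-\tau$. Let $r$ be the power of two in $(\tau/4,\tau/2]$, evaluate $H,m,v,p$ at $r$, and suppose $v\le c_3$. Then every iterate satisfies $t_k\le-r$ in each of the following cases:*

*(a) $m(v+p)^2\le c_2L$, for either algorithm;*

*(b) $v\le c_1p$, for Algorithm 1;*

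*(c) $Kv^2\le c_3$, for Algorithm 1.*

**Proof:** We choose $\beta$, $c_2$, $c_3$, and $\tau_0$ small, in that order. Take the least $i\ge0$ with $M=2^iL\ge m$. Then $G\ge H$ and $G/r\le\max(2v,L/p)$. So $G\le r/(8a_1)$, and $G$ is admissible at every $z$ with $|z|\ge r$. By Lemma 1(a), for $z\in[-2r,-r]$, any step from $s\le z$ to $t>z$ satisfies

$$t-s+h\le a_1G.\tag{A.9}$$

*Case (a).* Here, $v\le(L/p)^{1/3}$, so $G\le rn^{-\alpha/4}$. Take $z$ and $I_0$ from Lemma 3(b), and put

$$\delta=M(G/r+p+n^{-1/4}).$$

If $i=0$, then $g=M$ and $\delta/g\le\tau_0+o(1)$. If $i\ge1$, then $M<2m$ and $m^2\le m(v+p)^2\le L$. Hence,

$$\delta/g\lesssim\sqrt{m/L}\,(v+p+n^{-1/4})\le\sqrt{c_2}+(\log n)^{-1/4}.$$

In both cases, $\delta$ is as small a multiple of $\beta g$ as we wish.

Consider a step from $s\le z$ to $t>z$. For $u\in(z,t)$, put $I_+=(u,u+h)$ and $I_-=(u-h,z]$. By (A.4),

$$D(u)\ge w_+\mu(I_+)-w_-\mu(I_-).\tag{A.10}$$

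By (A.9), both intervals lie in $W(z)$, on which $q$ varies by a factor $1+O(G/r)$. Because $|I_-|\le|I_+|$, we have $P(I_-)\le P(I_+)+O(\delta)$. Quietness and (A.3) give

$$D(u)/w_+\ge P(I_+)-\mu(I_-)-O(\delta)-o(g).$$

There are three possibilities.

- If $I_-\supset I_0$, then $\mu(I_-)\le P(I_-)-\beta g+o(g)$. Hence, $D(u)>0$.
- If $I_-\subset I_0$ and $i\ge1$, then Lemma 1(b) gives $h\gtrsim G$. So $P(I_+)\ge\beta M$ for small $\beta$, whereas $\mu(I_-)\le\beta M-\beta g$. Again, $D(u)>0$.
- If $I_-\subset I_0$ and $i=0$, then $\mu(I_-)=0$. Hence, $D(u)\ge w_+\mu(I_+)$.

Thus, $D\ge0$ on $(z,t)$, with strict inequality whenever $I_+$ contains an unlabeled point. An unlabeled point in $(z,t]$ would therefore make $(x-z)/h$ strictly better than $(x-t)/h$. So there is no such point, and $Q_t=Q_z$. The next step may then be treated as starting from $z$. By induction and (A.9), $t_k\le z+a_1G<-r$ for all $k$.

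For the other two cases, we may assume that (a) fails. Then $m\ge L$ and $M\le2m$. By (A.5), $\xi=\sqrt{L/m}\lesssim v+p$ and $n^{-1/4}=o(v+p)$.

*Case (b).* Let $z=-3r/2$, and consider the first step from some $s\le z$ to $t>z$. By (A.9), the $a_1H(|s|)$-neighborhood of $s$ lies in $W(z)$, which is quiet. Together with the bound on $\nu$ in (A.2), this gives a noise level

$$\sigma\lesssim\xi(\log n)^{-1/4}+n^{-1/4}+\xi^2=o(p)+O(p^2).$$

So $\sigma\le c_1p$. Because $|s|\ge r$, we also have $v(|s|)\le c_1p(|s|)$. Lemma 2(c) shows that (T1) holds. The algorithm stops, with $t\le z+a_1G\le-r$.

*Case (c).* We may assume that (b) also fails, so $p\lesssim v$. At every $s\in[-2r,-r]$, (A.6) gives $\sigma\lesssim v$, and Lemma 2(a) gives $|t-s|\lesssim rv^2$. By (A.9), a step from $s<-2r$ ends at or below $-3r/2$. Passing $-r$ therefore takes $\gtrsim v^{-2}$ steps, which exceeds $K$ for small $c_3$. $\square$

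**Proof of Theorem 1:** Put $A=a^{1+\theta/3}$, which we take large. For Algorithm 1, let

$$V=\max\{K^{-1/2},\ p(\tau),\ (L/p(\tau))^{1/3}\}\le1.$$

Then $R=\tau V^{3/(3+\theta)}$. The conditions $\omega\le R/a$ and $\omega\ge aR$ become $v(\tau)\le V/A$ and $v(\tau)\ge AV$, respectively.

(i) For Algorithm 1, at the point $r$ of Lemma 4, we have $v\lesssim V/A$. If $V=K^{-1/2}$, case (c) applies. If $V=p(\tau)$, case (b) applies. Otherwise, either case (b) applies, or $p\lesssim v$ and

$$m(v+p)^2\lesssim v^3p\lesssim L/A^3,$$

so that case (a) applies.

For Algorithm 1′, use Lemma 4 with $\bar\tau\in\mathcal T_n$ in place of $\tau$. Then $v^3p\lesssim L/A^3$ and $p^4\le L$. Hence, $vp^3=(v^3p)^{1/3}p^{8/3}\lesssim L/A$, and case (a) applies.

(ii) Define $r_1\asymp\omega$ by $v(r_1)=c_1/4$, and put $r_2=r_1+a_1\omega$. Because $R\ge L^{1/(1+\theta)}$, we have $m(r)\ge\omega^{1+\theta}\ge aL$ for every $r$.

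We claim that Lemma 2(b) applies whenever $r_1\le|s|\le\max(\tau,r_2)$, and that $p\le c_1v$ on this range for Algorithm 1. On $[r_1,r_2]$, we have $v\asymp1$, while $p$ and the noise level (A.6) are small for large $C_0$ and $a$. So the claim holds there.

Now let $r_1\le r\le\tau$. For both algorithms, $\lambda\ge A^3\bar\tau^2L$. If $r\le\bar\tau$, then $v^3p=\lambda/r^2\ge A^3L$. If $\bar\tau<r\le\tau$, then $\bar\tau=\tau_n$, and $vp^3\ge AL$, because $vp^3$ increases with $r$ and is at least $AL$ at $\tau_n$. In either case, $m(v+p)^2\ge AL$. By (A.5) and (A.6), $\sigma\le c_1(v+p)$. Since $v,p\le c_1/4$, we also have $v+p+\sigma\le c_1$. For Algorithm 1, $v(r)\ge AV\ge Ap(r)$. The claim follows.

On this range, a step moves toward the origin without passing it, and $|t|\le|s|(1-cv(|s|)^2)$. Because $v(r)^{-2}$ is proportional to $r^{2+2\theta/3}$,

$$v(|t|)^{-2}\le v(|s|)^{-2}-c.\tag{A.11}$$

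For Algorithm 1, Lemma 2(c) gives $\Delta\le-n^{-3/2}$, so (T1) does not hold. The new fit $f$ satisfies $Q_s(f)\le Q_s(f^{(k)})$ and $Q_s(f)\le1$. Hence, the relative decrease of the objective is at least $|\Delta|>\varepsilon$, and (T2) does not hold either.

By (A.11), $|t_k|<r_1$ for some $k\le v(\tau)^{-2}/c$. For Algorithm 1, we have $v(\tau)^{-2}\le K/A^2$, so this happens before the cap. For Algorithm 1′, we have $v(\tau)^{-2}\le1/(A^2L)$, so it happens before step $n$.

Finally, a step from $|s|<r_1$ ends in $[-r_2,r_2]$, by Lemma 1(a) with $G=\omega$. A step from $r_1\le|s|\le r_2$ moves toward the origin. So all later iterates satisfy $|t_k|\le r_2\le a\omega$. $\square$

**Proof of Theorem 2:** Part (ii) is Theorem 1(ii), since $(aR)^{-(3+\theta)}\ge C_0$ for small $\tau_0$. If $\omega\le R/a$, part (i) follows from Theorem 1(i). Suppose then that $\omega>R/a$. We have

$$\omega^{1+\theta}/L\gtrsim(\bar\tau^{1+\theta}/L)^{2/(3+\theta)}\to\infty.$$

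Put $z=-\min(\tau,c_4\omega)$ for a small constant $c_4$, and suppose that a step goes from $s\le z$ to $t>z$. Lemma 1(a) with $G=\omega$ gives $|s|+|t|+h\lesssim\omega$. Lemma 1(b) then gives $h\asymp\omega$.

For $u\in(z,t)$, define $I_\pm$ as in (A.10). Because $q$ increases on $[0,1]$ and $|z|\le c_4\omega$,

$$P(I_+)\ge P(0,h)-O(c_4\omega^{1+\theta}),\qquad P(I_-)\le P(-h,0)+O(c_4\omega^{1+\theta}).$$

By A3, $P(0,h)-P(-h,0)\gtrsim\gamma\omega^{1+\theta}$. The sampling errors in (A.2) are $o(\omega^{1+\theta})$, and $w_-/w_+=1+O(\omega^{1+\theta}+n^{-1/4})$. For small $c_4$ and large $C_0$, (A.10) therefore gives $D>0$ on $(z,t)$. This contradicts the optimality of $t$.

Because $t_0\le z$, all iterates satisfy $t_k\le z\le-cR$. $\square$

**Proof of Corollaries 1 and 2:** Corollary 1 follows from Theorem 2 and $e(t)\asymp|t|^\kappa$.

For Corollary 2, put $N_i=(N/\log n)^{(2/(3+\theta))^i}\log n$ for $0\le i\le j$. These numbers lie between a fixed positive power of $n$ and $n^{3/4}$. If $n\tau^{1+\theta}\asymp N_i$ and $K=\infty$, then both (3.1) and (3.2) give $nR^{1+\theta}\asymp N_{i+1}$. Apply the two parts of Theorem 2 inductively, with a smaller $\alpha$. This is allowed because the theorem is uniform in the starting point. $\square$

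**Proof of Corollary 3:** Stretching the negative half-line gives $1/4\le\pi<1/2$, with $\pi\to1/2$ as $\varsigma\to1$. Put $t_\pi=-(1-2\pi)^{1/\theta_2}$, so that $\eta(t_\pi)=\pi$. Consider

$$\Gamma(f)=\Pr(f(X)\le0\mid Y=1)+\Pr(f(X)>0)=1-\int_{\{f>0\}}(\eta/\pi-1)\,dP.$$

Nonincreasing linear functions have $\Gamma\ge1$. Among increasing ones, $\Gamma$ decreases as the boundary approaches $t_\pi$ from either side, and has a unique minimum $\Gamma_*<1$ there.

The ψ-loss dominates the zero-one loss. Compare $f^{(0)}$ with $(x-t_\pi)/\lambda^{1/3}$, and apply the Glivenko–Cantelli theorem to both samples. Uniformly in $C$,

$$\Gamma(f^{(0)})\le\Gamma_*+O(\lambda^{1/3})+o_p(1).$$

Thus, for large $C_1$ and with probability tending to one, $f^{(0)}$ is increasing and $t_0\in[2t_\pi,t_\pi/2]$ for all $C\ge C_1$.

Theorem 2(i) with $\tau=\min(\tau_0,|t_\pi|/2)$ gives both lower bounds. Indeed, $R\ge\tau^4$ in (3.1), while (3.2) gives

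$$R=L^{(3+2\theta)/\{(2+2\theta)(3+\theta)\}}.$$

The constants of Theorem 1 are uniform in $\varsigma$. For $\varsigma$ close to $1$, we may therefore apply Theorem 1(ii) with $\tau=2|t_\pi|$ and $\omega=aR$. This gives the matching upper bound. $\square$
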